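\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\numberwithin{equation}{section}
\newtheorem{lem}{Lemma}[section]
\newtheorem{thm}{Theorem}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\Gt}{\widetilde{\Gamma}_n}
\newcommand{\hu}{\widehat{u}}
\newcommand{\hb}{\widehat{\beta}}
\newcommand{\nH}[1]{\|#1\|_H}

\title{A short proof of asymptotic normality for the minimum distance estimator in exponential regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{Kim2023} estimates the regression parameter of an exponential model by minimizing a weighted Cram\'er--von Mises distance, and derives asymptotic normality from a uniform quadratic approximation of that distance. We give a direct proof whose only limit theorem is the central limit theorem for bounded independent summands. Two of the original assumptions are dropped, and the remainder comes with a rate. The standardized form of the theorem needs a nondegeneracy condition that the original proof uses tacitly. We show that this condition is automatic under a uniformly positive definite norming, and that the statement can fail without it.
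\end{abstract}

\section{Introduction}

The exponential distribution is the basic model for survival times, and predictors usually enter it through the logarithm of the rate. For this model, \citet{Kim2023} proposed a minimum distance (MD) estimator of the regression parameter. The main result of that paper, its Theorem 2.2, states that the estimator is asymptotically normal.

Our proof starts from the observation that this is a least squares problem in $L_2$. A random function that does not involve the parameter is fitted by a smooth, nonrandom function of the parameter. The triangle inequality then locates the minimizer, and the normal equation linearizes it. Both steps are deterministic, and the data enter them only through the norm of the random function.

The theorem needs two clarifications, because it is false on a completely literal reading. First, the covariance matrix $\Omega_n$ of the score must be taken as it is defined in \citet{Kim2023}; the integral formula given there for it is incorrect (Section \ref{sec:var}). Second, $\Omega_n$ must not degenerate too fast. We prove that it does not degenerate at all if the positive definiteness in Kim's first assumption is uniform in the sample size, so on that reading no further hypothesis is needed. Without this uniformity we prove normality in unstandardized form, and in standardized form under a weaker condition than the original proof uses. Section \ref{sec:ex} shows that some such condition is unavoidable.

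\section{Minimum distance estimation}

\subsection{Literature review}

MD estimation goes back to \citet{Wolfowitz1953}. \citet{KoulDeWet1983} applied it to linear regression through weighted empirical processes, and \citet{Koul2002} gave a general theory for distances that are uniformly locally asymptotically quadratic (ULAQ). The only earlier proof of the present theorem known to us is that of \citet{Kim2023}, which follows this theory. It verifies three ULAQ conditions, the last by means of two auxiliary random processes and an appeal to the proof of Koul's Lemma 5.5.4. It then invokes Koul's Theorem 5.4.1 to pass from the distance to its minimizer. We need neither the quadratic approximation, nor the auxiliary processes, nor these two results.

There are also general theorems on minimizing a norm, due to \citet{Pollard1980}, \citet{Millar1984} and \citet{PakesPollard1989}. They take identifiability or consistency as an input, together with a weak limit for the process inside the norm. These inputs would first have to be established here, and our argument uses no weak limit for that process.

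The individual devices below are known; our contribution is to combine them so that the general theory becomes unnecessary. Comparing the drift with twice the noise is standard in the works just cited. Monotonicity along rays is the idea of Koul's Lemma 5.5.4, with an antecedent for rank estimators in \citet{Jureckova1971}; we apply it pointwise, to a nonrandom function. Expanding the residual inside the first-order condition is the usual treatment of moment estimators \citep[Section 3.3]{NeweyMcFadden1994}. Lemma \ref{lem:CR} is the Cram\'er--Rao argument.

\subsection{The distance function}

Let $Y_1,\dots,Y_n$ be independent and exponential with rates $\lambda_i=\exp(x_i'\beta_0)$, where $\beta_0\in\R^p$ and $p$ is fixed. The predictors $x_i\in\R^p$, which are the rows of $X$, and the weights $d_i=(d_{i1},\dots,d_{ip})'$ are nonrandom and may depend on $n$. Put $F_i(y,t):=1-\exp(-\lambda_ie^ty)$ for $y>0$. With dots denoting derivatives in $t$, and with $z=\lambda_ie^ty$,
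\[
\dot F_i(y,t)=ze^{-z}>0,\qquad \ddot F_i(y,t)=z(1-z)e^{-z}.
\]

Let $H$ be a $\sigma$-finite measure on $(0,\infty)$. We write $|\cdot|$ for the Euclidean norm of a vector and the operator norm of a matrix. For scalar-, vector- or matrix-valued functions, set
\[
\nH{f}^2:=\int|f|^2\,dH,\qquad \langle G,f\rangle:=\int G'f\,dH,
\]
so that $|\langle G,f\rangle|\le\nH{G}\nH{f}$. The distance function is
\[
\mathcal L(\beta):=\int\Big|\sum_{i=1}^n d_i\big\{I(Y_i\le y)-F_i(y,x_i'(\beta-\beta_0))\big\}\Big|^2dH(y).
\]
An MD estimator $\hb$ is any statistic that minimizes $\mathcal L$ over $\R^p$ whenever the minimum is attained.

With the symmetric matrix $A$ of (a.1) below, let $c_i:=Ax_i$ and $\hu:=A^{-1}(\hb-\beta_0)$. Put $\eta_i(y):=I(Y_i\le y)-F_i(y,0)$ and
\[
W(y):=\sum_{i=1}^n d_i\eta_i(y),\qquad
M_u(y):=\sum_{i=1}^n d_i\{F_i(y,c_i'u)-F_i(y,0)\}.
\]
Then
\[
\mathcal L(\beta_0+Au)=\nH{W-M_u}^2 .
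\]
Here $W$ does not depend on $u$, while $M_u$ is nonrandom, vanishes at $u=0$, and has Jacobian
\[
\Gamma_u(y):=\sum_{i=1}^n\dot F_i(y,c_i'u)\,d_ic_i'.
\]
Finally, define
\[
T_n:=\langle\Gamma_0,W\rangle,\quad \Gt:=\langle\Gamma_0,\Gamma_0\rangle,\quad
\Omega_n:=\Var(T_n),\quad \Sigma_n:=\Gt^{-1}\Omega_n\Gt^{-1}.
\]
In the notation of \citet{Kim2023}, $\Gamma_u(y)=\Gamma_n(y,\beta_0+Au)$ and $T_n=-AS_n(\beta_0)$.

\subsection{The MD estimator and its asymptotic properties}

We restate the assumptions of \citet{Kim2023}, keeping their numbers. Throughout, $\ee$ denotes a unit vector in $\R^p$.
\begin{itemize}
\item[\textbf{(a.1)}] $A=(X'BX)^{-1/2}$, where $B$ is a symmetric positive definite $n\times n$ matrix and $X'BX$ is nonsingular.
\item[\textbf{(a.2)}] $\sum_i d_{ij}^2=1$ for each $j$, and $\max_i|d_i|\to0$.
\item[\textbf{(a.3)}] $\max_i|c_i|\to0$.
\item[\textbf{(a.4)}] $\sum_i|d_i||c_i|=O(1)$.
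\item[\textbf{(a.5)}] $K_n(b):=\max_i\sup_{|t|\le b|c_i|}\nH{\ddot F_i(\cdot,t)}=O(1)$ for each $b>0$.
\item[\textbf{(a.6)}] $\E\nH{W}^2=\sum_i|d_i|^2\int F_i(y,0)\{1-F_i(y,0)\}\,dH(y)=O(1)$.
\item[\textbf{(a.7)}] $\Gamma_u(y)$ is nonsingular for all $u$ and all $y>0$.
\item[\textbf{(a.8)}] $\int|\Gamma_0|^r\,dH=O(1)$ for $r=1,2$.
\item[\textbf{(a.9)}] $\liminf_n\inf_{\ee}\int(\ee'\Gamma_0\ee)\,l\,dH\ge\alpha$ for some $l\in L_2(H)$ and $\alpha>0$.
\item[\textbf{(a.10)}] For each $\ee$, the numbers $(d_i'\ee)(c_i'\ee)$, $1\le i\le n$, are all nonnegative or all nonpositive.
\end{itemize}
Kim also assumes that $\Gt$ converges to a positive definite matrix. We use neither that assumption nor (a.7).

\begin{rem}
The conditions are written in the sense in which the original proofs use them. Thus the maximum in (a.2) is of absolute values, and the bounds in (a.5) and (a.8), printed there as ``$<\infty$'', are uniform in $n$. The sign in (a.10) is common to all $i$, since the condition would otherwise be empty.
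\end{rem}

Put $a:=\alpha/(4\nH{l})$. By (a.9) and the Cauchy--Schwarz inequality, for all large $n$ and all $\ee$,
\begin{equation}\label{eq:lower}
(\ee'\Gt\ee)^{1/2}=\nH{\Gamma_0\ee}\ge\nH{\ee'\Gamma_0\ee}\ge2a .
\end{equation}
In particular $|\Gt^{-1}|=O(1)$. The next lemma takes the place of the whole ULAQ theory.

\begin{lem}\label{lem:lin}
Assume (a.1)--(a.6) and (a.8)--(a.10). Then $\mathcal L$ attains its minimum with probability tending to one, and
\[
\Gt\hu=T_n+O_p\big(\max_i|c_i|\big).
\]
\end{lem}

\begin{proof}
Fix $b>0$ and put $\epsilon_n:=K_n(b)\sum_i|d_i||c_i|^2$. By (a.3)--(a.5), $\epsilon_n=O(\max_i|c_i|)\to0$. For $|u|,|v|\le b$,
\begin{equation}\label{eq:taylor}
\nH{\Gamma_v-\Gamma_u}\le\epsilon_n|v-u|,\qquad
\nH{M_v-M_u-\Gamma_u(v-u)}\le\epsilon_n|v-u|^2 .
\end{equation}
Both bounds follow from Minkowski's integral inequality: the first on integrating $\ddot F_i$ from $c_i'u$ to $c_i'v$, and the second on integrating the first along the segment from $u$ to $v$. Since $\nH{\Gamma_0}<\infty$, the map $u\mapsto M_u$ is therefore differentiable from the ball $|u|\le b$ into $L_2(H)$. Take $n$ so large that \eqref{eq:lower} holds and $\epsilon_nb\le a$, and work on the event
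\[
E_b:=\{\nH{W}<ab/2\}.
\]

We first locate the minimizers. For each $y$, the function $r\mapsto\ee'M_{r\ee}(y)$ vanishes at $0$. By (a.10), its derivative $\sum_i\dot F_i(y,rc_i'\ee)(d_i'\ee)(c_i'\ee)$ never changes sign, so its absolute value is nondecreasing for $r\ge0$. Hence, for $r\ge b$, \eqref{eq:lower} and \eqref{eq:taylor} give
\begin{equation}\label{eq:far}
\nH{M_{r\ee}}\ge\nH{\ee'M_{b\ee}}\ge2ab-\epsilon_nb^2\ge ab>2\nH{W}.
\end{equation}
Thus $\nH{W-M_u}>\nH{W}=\nH{W-M_0}$ whenever $|u|\ge b$. By continuity on the ball, the global minimum is attained, and every minimizer satisfies $|\hu|<b$.

The residual $R:=W-M_{\hu}$ therefore satisfies $\nH{R}\le\nH{W}<ab$ and the normal equation $\langle\Gamma_{\hu},R\rangle=0$. Consequently
\begin{equation}\label{eq:identity}
T_n-\Gt\hu=\langle\Gamma_0-\Gamma_{\hu},R\rangle+\langle\Gamma_0,M_{\hu}-\Gamma_0\hu\rangle .
\end{equation}
By \eqref{eq:taylor} and (a.8), the right side has norm at most $\epsilon_nb^2(a+\nH{\Gamma_0})=O(\max_i|c_i|)$.

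Finally, $\mathbb P(E_b^c)\le4\,\E\nH{W}^2/(ab)^2$. By (a.6), the upper limit of this bound as $n\to\infty$ is arbitrarily small for large $b$.
\end{proof}

To standardize $\hu$ we must invert $\Omega_n$. Let $\omega_n$ and $\kappa_n$ be the smallest eigenvalues of $\Omega_n$ and $B$, respectively. The following bound has no counterpart in \citet{Kim2023}, and can be skipped if one is willing to assume $\liminf\omega_n>0$.

\begin{lem}\label{lem:CR}
Under the same assumptions, $\omega_n\ge16a^4\kappa_n>0$ for all large $n$.
\end{lem}

\begin{proof}
The variables $s_i:=1-\lambda_iY_i$ have mean $0$ and variance $1$, and
\[
\E\,\eta_i(y)s_i=\int_0^{\lambda_iy}(1-z)e^{-z}\,dz=\dot F_i(y,0).
\]
So $U:=\sum_ic_is_i$ satisfies $\E\,W(y)U'=\Gamma_0(y)$, and Fubini's theorem gives $\E\,T_nU'=\Gt$. Also $\Var(U)=AX'XA\le\kappa_n^{-1}AX'BXA=\kappa_n^{-1}I_p$. By \eqref{eq:lower} and the Cauchy--Schwarz inequality,
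$16a^4\le(\ee'\Gt\ee)^2\le\kappa_n^{-1}\,\ee'\Omega_n\ee$.
\end{proof}

We now reach the main theorem. Put $\delta_n:=\max_i(|c_i|+|d_i|)$, which tends to $0$ by (a.2) and (a.3).

\begin{thm}\label{thm:main}
Assume (a.1)--(a.6) and (a.8)--(a.10).
\begin{itemize}
\item[(i)] The sequence $\Sigma_n$ is bounded, and $A^{-1}(\hb-\beta_0)\Rightarrow N(0,\Sigma)$ along every subsequence on which $\Sigma_n\to\Sigma$.
\item[(ii)] If $\liminf\kappa_n>0$, or $\liminf\omega_n>0$, or merely $\delta_n^2/\omega_n\to0$, then
\begin{equation}\label{eq:main}
\Sigma_n^{-1/2}A^{-1}(\hb-\beta_0)\Rightarrow N(0,I_p).
\end{equation}
\end{itemize}
\end{thm}

\begin{proof}
We use the following case of the Lindeberg--Feller theorem \citep[Proposition 2.27]{vdV1998}. If the summands in each row of an array are independent, centered and bounded by a constant that tends to $0$, and the covariance matrix of their sum tends to $V$, then the sum converges in law to $N(0,V)$.

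Now $T_n$ is the sum of the independent centered vectors $\langle\Gamma_0,d_i\eta_i\rangle$, whose norms are at most $\delta_n\int|\Gamma_0|\,dH=O(\delta_n)$. Let $Q_n$ be nonrandom matrices with $\delta_n|Q_n|\to0$ and $Q_n\Omega_nQ_n'\to V$. Then Lemma \ref{lem:lin} gives
\[
Q_n\Gt\hu=Q_nT_n+o_p(1)\Rightarrow N(0,V).
\]
For (i), take $Q_n=\Gt^{-1}$; the sequence $\Sigma_n$ is bounded because $\E|T_n|^2\le\nH{\Gamma_0}^2\,\E\nH{W}^2=O(1)$. For (ii), Lemma \ref{lem:CR} shows that each of the three conditions implies the next. Take $Q_n=\Sigma_n^{-1/2}\Gt^{-1}$. Then $Q_n\Omega_nQ_n'=I_p$ and $Q_n'Q_n=\Omega_n^{-1}$, so $\delta_n|Q_n|=\delta_n\omega_n^{-1/2}\to0$.
\end{proof}

\begin{rem}
The proof in \citet{Kim2023} tacitly uses $\liminf\omega_n>0$ twice: in checking the Lindeberg condition, and in multiplying an $o_p(1)$ remainder by $\Sigma_n^{-1/2}$. The analogous condition is stated explicitly for linear regression in \citet[Lemma 3.1]{Kim2017}.
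\end{rem}

\begin{rem}
\citet{Kim2023} also speaks of minimizing over $|u|\le b$. A fixed $b$ makes $\hu$ bounded, which rules out a nondegenerate normal limit. For any radii $b_n\to\infty$, \eqref{eq:far} shows that the restricted and global minimizers coincide with probability tending to one, so Theorem \ref{thm:main} covers both. If $b_n$ grows so slowly that $b_nK_n(b_n)\sum_i|d_i||c_i|^2\le a$, the restricted estimator does not even need (a.10). Indeed, \eqref{eq:lower} and \eqref{eq:taylor}, applied with radius $b_n$, then give $\nH{M_{r\ee}}\ge ar$ for $b\le r\le b_n$, which replaces \eqref{eq:far}.
\end{rem}

\begin{rem}
Outside Lemma \ref{lem:CR}, the only property of the model we used is that $F_i(y,\cdot)$ is nondecreasing and twice continuously differentiable. For the Weibull family with known shape $k$, that lemma holds with $s_i=k\{1-(\lambda_iY_i)^k\}$ and the bound divided by $k^2$. So the theorem also holds for that family, with (a.5) imposed on its own $\ddot F_i$.
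\end{rem}

\subsection{Asymptotic variance of the MD estimator}\label{sec:var}

Write $F_i(y)=F_i(y,0)$. By independence and Fubini's theorem,
\[
\Omega_n=\sum_{i=1}^n\iint\Gamma_0(y)'d_id_i'\Gamma_0(z)\{F_i(y\wedge z)-F_i(y)F_i(z)\}\,dH(y)\,dH(z).
\]
\citet{Kim2023} defines $\Omega_n$ as the same covariance matrix, but evaluates it as
\begin{equation}\label{eq:single}
\sum_{i=1}^n\int\Gamma_0'd_id_i'\Gamma_0\,F_i(1-F_i)\,dH .
\end{equation}
The two differ already in the one-sample problem. Take $p=1$, $x_i=1$, $\beta_0=0$, $B=I_n$, $d_i=n^{-1/2}$ and $dH=dy$. Then $\Gamma_0(y)=ye^{-y}$, $\Gt=1/4$, and all the assumptions hold. We find
\[
\Omega_n=\Var\{(1+Y_1)e^{-Y_1}\}=\frac{17}{27}-\frac9{16}=\frac{29}{432},
\qquad \Sigma_n=\frac{29}{27}.
\]
Expression \eqref{eq:single} equals $2/27-2/64=37/864$. It would give the asymptotic variance $37/54$, which is below the information bound $1$.

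\section{An example with degenerate variance}\label{sec:ex}

We show that \eqref{eq:main} can fail under all the assumptions of \citet{Kim2023} if $\kappa_n$ is allowed to tend to $0$. The idea is to put almost all the weight on observations that contribute almost no variance, so that a single other observation dominates $T_n$.

Let $p=1$, $\beta_0=1$ and $dH=e^{-y}dy$. Put $x_i=\log i$ for $i\in\{4,8,16,\dots\}$ and $x_i=1$ otherwise. For large $n$, let $P_n$ be the set of powers of $2$ in $(\sqrt n,n]$, and set
\[
d_1=1/\log n,\qquad d_i=n^{-3/4}\quad\text{for } i\notin P_n\cup\{1\}.
\]
Give the indices in $P_n$ the common positive weight that makes $\sum_id_i^2=1$. This weight tends to $0$, since the size of $P_n$ tends to infinity. Take $B=\sqrt n\,(\sum_ix_i^2)^{-1}I_n$, so that $A=n^{-1/4}$ and $\max_ic_i\le n^{-1/4}\log n$.

All but $O(\log n)$ indices have $d_ic_i=1/n$ and $\lambda_i=e$, and the others contribute $o(1)$ to $\sum_id_ic_i$. Hence (a.1)--(a.4) hold, and $\Gamma_0(y)\to\gamma(y):=ey\exp(-ey)$ uniformly in $y$. Conditions (a.5), (a.6) and (a.8) hold because $H$ is finite and the integrands are uniformly bounded. Conditions (a.7) and (a.10) hold because $d_ic_i>0$, and (a.9) holds with $l\equiv1$. Moreover $\Gt\to\nH{\gamma}^2>0$.

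Since $\E\nH{\eta_i}^2\le1/\lambda_i$, and $\lambda_i>\sqrt n$ for $i\in P_n$,
\[
\E\nH{W-d_1\eta_1}^2\le\sum_{i\ge2}d_i^2/\lambda_i\le2n^{-1/2}=o(d_1^2).
\]
Thus $T_n/d_1\to\zeta:=\int\gamma\eta_1\,dH$ in mean square. The variable $\zeta$ is a bounded, strictly decreasing function of $Y_1$, so $\Omega_n/d_1^2\to\Var(\zeta)>0$. The remainder in Lemma \ref{lem:lin} is $O_p(n^{-1/4}\log n)=o_p(d_1)$. Therefore
\[
\Sigma_n^{-1/2}A^{-1}(\hb-\beta_0)=\Omega_n^{-1/2}\Gt\hu\longrightarrow\zeta/\sqrt{\Var(\zeta)}
\]
in probability. This limit is bounded, and so it is not standard normal. Using \eqref{eq:single} in place of $\Omega_n$ only multiplies it by a positive constant.

\section{Conclusion}

The asymptotic normality of the MD estimator follows from the inequality \eqref{eq:far}, the identity \eqref{eq:identity} and the central limit theorem for bounded summands. The same argument shows that the estimator exists with probability tending to one and gives a rate for its linearization, without (a.7) or the convergence of $\Gt$. The standardized limit holds for every uniformly positive definite $B$, and for arbitrary $B$ it cannot be asserted without a nondegeneracy condition.

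\end{document}
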